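# Latin Hypercube Data Synthesization: A Sharp Matrix Laplace Inequality and Its Consequences for Kernel Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latin hypercube sampling is a popular way to generate synthetic inputs because it stratifies every marginal distribution. Prediction guarantees for kernel and least squares methods, however, rest on matrix concentration for independent rows, and the rows of a Latin hypercube are dependent in every column. We determine the exact cost of this dependence in the Lieb–Tropp inequality, the source of the matrix Chernoff and Bernstein bounds. For $n$ rows built from independent uniform permutations, the inequality holds with $n$ replaced by $\log n!/\log n=(1-o(1))n$, for any number of columns and any matrix size, and it fails for every larger number. We also find the exact constant for averages over $k$-tuples of rows. With one column, the result is a noncommutative version of the sharp permanent inequality of Bristiel and Caputo. As an application, kernel ridge regression with a bounded kernel attains on a Latin design the optimal rate known for independent inputs, under standard source ($1/2\le r\le1$) and capacity conditions. A two-stage synthetic release, with records paired by index and no sample whitening, keeps this rate under a coverage condition and light regularization. Closeness in total variation is not needed.

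## 1. Introduction

Organizations that cannot share their records often share synthetic ones, and users judge a synthetic table by the predictors that can be trained on it. Liu, Lin, Fan and Zhou (2026) build this goal into a two-stage strategy. The first stage draws inputs by Latin hypercube sampling (LHS) and blends them with the real inputs. The second stage labels them with a kernel ridge regression (KRR) fitted to the real data. They prefer LHS because it is fast and retains marginal statistics.

The error analysis of Liu et al. describes the synthetic inputs only through the distribution of one row. A learner trained on the table depends on all rows jointly. For KRR and least squares, the decisive object is the empirical covariance operator, which is usually controlled by matrix concentration for independent rows. A Latin hypercube can be very far from independent. With $n$ rows and $d$ columns, two of its rows never share a stratum, whereas two independent rows avoid doing so with probability $(1-1/n)^d$. When $d\gg n$, even the law of two rows is almost singular to the independent law.

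This raises a basic question: how many independent rows is a Latin hypercube worth? We answer it exactly for the matrix Laplace transform method. The answer does not depend on $d$ or on the size of the matrices, and equals
$$
m_n=\frac{\log n!}{\log n}.
$$
Since $(n!)^2\ge n^n$ and $n!\ge(n/e)^n$, we have $\max\{n/2,\ n-n/\log n\}\le m_n\le n$. For example, $m_{1000}\approx856$.

### 1.1. Contributions

Our main contribution is Theorem 1, the Lieb–Tropp inequality for Latin hypercubes with its best constant. Its core is the following inequality for the quantum relative entropy $\mathbb D$. If $A_1,\dots,A_n$ are positive definite with sum $S$, then
$$
\sum_{y=1}^n\mathbb D(S-A_y\|S)\le c_n\sum_{y=1}^n\mathbb D(A_y\|S),
\qquad c_n=\frac{(n-1)\log\frac n{n-1}}{\log n}. \tag{1}
$$
The commuting case is due to Gu and Polyanskiy (2023) and Bristiel and Caputo (2024). For general matrices, we represent each pair $(A_y,S)$ by a scalar measure. This step alone loses the relation between different values of $y$. We recover enough of that relation from the operator concavity of the logarithm to keep the constant unchanged.

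For data providers, the result shows that stratification costs at most a factor of two in the sample size required by the standard matrix concentration bounds, and asymptotically nothing. Theorem 2 turns this into prediction guarantees that account for the dependence between rows.

### 1.2. Organization

Section 2 states the problem and discusses earlier work. Section 3 specifies the release that we analyze. Section 4 gives the theorems, Section 5 gives further applications, and Section 6 concludes. All proofs are in the appendix.

## 2. Problem Setting and Related Work

### 2.1. Dependence in stratified synthetic data

Throughout, $n\ge2$, $d\ge1$ and $[n]=\{1,\dots,n\}$.

**Definition 1 (Latin table).** Let $\pi_1,\dots,\pi_d$ be independent uniform permutations of $[n]$. Let $\omega_1,\dots,\omega_n$ be independent random elements of a standard Borel space, independent of the permutations. The rows
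$$
Z_i=(\pi_1(i),\dots,\pi_d(i),\omega_i),\qquad i\in[n],
$$
form a *Latin table* $Z$. It is *homogeneous* if the $\omega_i$ are identically distributed. For $J\subset[n]$, write $Z_J=(Z_i)_{i\in J}$.

The usual Latin hypercube has points $U_i^{(j)}=(\pi_j(i)-\omega_i^{(j)})/n$, with $\omega_i$ uniform on $[0,1]^d$. The centered version has $\omega_i^{(j)}=1/2$. Any generator applied row by row gives functions of a Latin table. So does shuffling each column of a fixed data table independently, whether the columns are numerical or categorical.

### 2.2. Problem setting

Write $\operatorname{avg}$ for the arithmetic mean and $\preceq$ for the Loewner order. Let $H$ be an $N\times N$ Hermitian matrix, and let $F_1,\dots,F_n$ be bounded measurable functions with such matrices as values. Consider the inequality
$$
\mathbb E\operatorname{tr}\exp\Big(H+m\operatorname*{avg}_iF_i(Z_i)\Big)
\le\operatorname{tr}\exp\Big(H+m\operatorname*{avg}_i\log\mathbb Ee^{F_i(Z_i)}\Big). \tag{2}
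$$
For independent rows, (2) holds with $m=n$ by the concavity theorem of Lieb (1973). Tropp (2012) derives the matrix Chernoff and Bernstein inequalities from it, and $m$ is the sample size that appears in their exponents. Our problem is to find the largest $m$ for which (2) always holds on a Latin table.

### 2.3. Related work

LHS was introduced by McKay, Beckman and Conover (1979). Stein (1987) showed that it removes the additive part of the asymptotic variance. Owen (1997) showed that its variance never exceeds that of $n-1$ independent points. Gnewuch and Hebbinghaus (2021) proved exponential bounds for indicators of differences of anchored boxes, with a prefactor exponential in $d$.

For scalars and one permutation, (2) is an inequality for permanents. Carlen, Lieb and Loss (2006) proved it with $m=n/2$. The value $m_n$ was conjectured by them, by Samorodnitsky (2008) and by Caputo, and was proved by Bristiel and Caputo (2024). Their work is the closest to ours. The scalar case of Theorem 1 follows from it by standard tensorization, and our induction over permutations follows the same martingale method. The new content of Theorem 1 is the noncommuting case.

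For matrices and one permutation, Mackey et al. (2014) proved a Bernstein inequality by exchangeable pairs, with six times the variance term of the independent case. Cheng and Barber (2026) revisit such sums, and their sharper bound requires a commutativity condition. Ercan (2026) proves a matrix Laplace comparison for Lorentzian laws, such as random matroid bases, including averages over subsets. Latin hypercubes with $d\ge2$ are not the bases of a matroid, because no single point can be moved to another cell.

| Work | Summands | Randomness | Conclusion |
|---|---|---|---|
| Owen (1997) | scalar | Latin hypercube | variance bound |
| Bristiel and Caputo (2024) | scalar | one permutation | sharp Laplace bound |
| Mackey et al. (2014) | matrix | one permutation | Bernstein bound |
| Ercan (2026) | matrix | Lorentzian law | Laplace comparison |
| This paper | matrix | Latin table, any $d$ | sharp Laplace bound |

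## 3. Two-Stage Synthesization on a Latin Design

Let $\mathcal X$ be a convex subset of a Euclidean space. Let $K$ be a measurable kernel on $\mathcal X$ with $K(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H_K$. For data $D=\{(x_i,y_i)\}_{i=1}^n$ and $\lambda>0$, KRR is
$$
f_{D,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\operatorname*{avg}_i(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.
$$

**Algorithm 1.** The inputs are $D$, a hybrid parameter $\alpha\in[0,1]$, and $\lambda>0$.

*Stage 1 (inputs).*

1. Choose a measurable generator $T:[0,1]^d\to\mathcal X$. It may be fitted to $x_1,\dots,x_n$, but it does not use the responses.
2. Draw a usual or centered Latin hypercube $U_1,\dots,U_n$, independently of $D$.
3. Set $x_{i,\alpha}=\alpha x_i+(1-\alpha)T(U_i)$.

*Stage 2 (responses).*

4. Release $D^*=\{(x_{i,\alpha},f_{D,\lambda}(x_{i,\alpha}))\}_{i=1}^n$.

The public then computes $f_{D^*,\lambda^*}$ for some $\lambda^*>0$. The generator can be a Gaussian copula followed by estimated quantile functions, or a deep generative model with a large latent dimension $d$.

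Algorithm 1 is the strategy of Liu et al. with two steps removed. It does not whiten the design by its own sample covariance, and it pairs records by index instead of by nearest neighbors. Those two steps are outside our results. We also claim no new privacy guarantee. The expected location-based interval disclosure of Liu et al. involves one row at a time, so it is the same as for independent $U_i$.

## 4. Theoretical Verification

### 4.1. The effective sample size

For $1\le k\le n-1$, set
$$
m_{n,k}=\frac{\log n!}{\log\big(n!/(n-k)!\big)},\qquad\text{so that } m_{n,1}=m_n.
$$

**Theorem 1.** *Let $Z$ be a Latin table with $n\ge2$ rows and $d\ge1$ columns. Let $N\ge1$, $1\le k\le n-1$ and $m>0$. The inequality*
$$
\mathbb E\operatorname{tr}\exp\Big(H+m\operatorname*{avg}_{|J|=k}F_J(Z_J)\Big)
\le\operatorname{tr}\exp\Big(H+m\operatorname*{avg}_{|J|=k}\log\mathbb Ee^{F_J(Z_J)}\Big) \tag{3}
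$$
*holds for all $N\times N$ Hermitian $H$ and all bounded measurable Hermitian-valued $F_J$ if and only if $m\le m_{n,k}$. In particular, the largest $m$ in (2) is $\log n!/\log n$.*

Three features of the theorem deserve comment.

- *Columns cost nothing.* Each column adds constraints between the rows, but the constant is that of a single permutation.
- *Noncommutativity costs nothing.* The constant is that of scalar summands.
- *Only small marginals enter.* For $k=1$, the right side uses the law of one row at a time. Every bound deduced from (2) for independent rows therefore transfers, with $m_n$ in place of $n$.

### 4.2. Concentration of matrices and covariance operators

**Corollary 1.** *Let $Z$ be a Latin table, let the $F_i$ be as in (2), and put $\bar F=\operatorname{avg}_iF_i(Z_i)$. Let $M>0$.*

*(a) Suppose $0\preceq F_i\preceq MI$, and let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues of $\mathbb E\bar F$. Then*
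$$
\mathbb P\{\lambda_{\min}(\bar F)\le(1-t)\mu_-\}\le N\Big[\frac{e^{-t}}{(1-t)^{1-t}}\Big]^{m_n\mu_-/M}\quad(0<t<1),
$$
$$
\mathbb P\{\lambda_{\max}(\bar F)\ge(1+t)\mu_+\}\le N\Big[\frac{e^{t}}{(1+t)^{1+t}}\Big]^{m_n\mu_+/M}\quad(t>0).
$$

*(b) Suppose $F_i\preceq MI$ and $\mathbb E\bar F=0$. With $v=\|\operatorname{avg}_i\mathbb EF_i(Z_i)^2\|$,*
$$
\mathbb P\{\lambda_{\max}(\bar F)\ge t\}\le N\exp\Big(-\frac{m_nt^2}{2v+2Mt/3}\Big)\quad(t>0).
$$

Kernel methods need a version without the factor $N$.

**Corollary 2.** *Let $Z$ be a Latin table. Let $\phi_i=\phi_i(Z_i)$ be measurable vectors of norm at most one in a separable Hilbert space. Put $\widehat\Sigma=\operatorname{avg}_i\phi_i\otimes\phi_i$ and $\Sigma=\mathbb E\widehat\Sigma$. There is a random variable $\xi=\xi(Z)\ge0$ such that*
$$
\Sigma\preceq2\widehat\Sigma+\frac{4\xi}{n}I,\qquad\mathbb Ee^{\xi}\le n+1.
$$

### 4.3. Prediction

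Let $\rho$ be the common law of the inputs $x_i$. Write $\|\cdot\|_\rho$ for the $L^2(\rho)$ norm, $K_x=K(x,\cdot)$, and $L_\rho=\int K_x\otimes K_x\,d\rho$ for the covariance operator on $\mathcal H_K$. We use the source and capacity conditions of Liu et al., in the range $r\in[1/2,1]$.

**Assumption 1.** We have $y_i=f^\star(x_i)+\epsilon_i$. The $\epsilon_i$ are independent of each other and of the inputs, with mean zero and variance at most $\sigma^2$. For some $r\in[1/2,1]$, $s\in(0,1]$ and $h\in\mathcal H_K$,
$$
f^\star=L_\rho^{r-1/2}h,\qquad
\mathcal N(\lambda):=\operatorname{tr}L_\rho(L_\rho+\lambda I)^{-1}\le C_0\lambda^{-s}\quad\text{for all }\lambda>0.
$$

**Theorem 2.** *Let Assumption 1 hold, and let $\lambda=n^{-1/(2r+s)}$. Below, $C$ depends only on $r,s,C_0,\sigma$ and $\|h\|_K$.*

*(a) Suppose $x_i=G(Z_i)$ for a measurable map $G$ and a homogeneous Latin table with any number of columns. Then*
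$$
\mathbb E\|f_{D,\lambda}-f^\star\|_\rho^2\le Cn^{-2r/(2r+s)}.
$$

*(b) Suppose the $x_i$ are independent and $D^*$ is produced by Algorithm 1. Let $\nu$ be the average over $i$ of the conditional laws of $x_{i,\alpha}$ given $x_1,\dots,x_n$. Assume that, for a constant $B$, almost surely*
$$
\|u\|_\rho^2\le B\big(\|u\|_\nu^2+n^{-1}\|u\|_K^2\big)\qquad\text{for all }u\in\mathcal H_K. \tag{4}
$$
*Then, for every $\lambda^*>0$,*
$$
\mathbb E\|f_{D^*,\lambda^*}-f^\star\|_\rho^2\le Cn^{-2r/(2r+s)}+CB\Big(\lambda^*+\frac{\log n}n\Big).
$$

- *The rate is retained.* The rate in (a) is minimax optimal for independent inputs when the eigenvalues of $L_\rho$ are of order $j^{-1/s}$ (Caponnetto and De Vito 2007). The public attains it whenever $\lambda^*\le(\log n)/n$ and $B=O(n^{s/(2r+s)}/\log n)$.
- *Coverage replaces closeness.* The error bound of Liu et al. contains a total variation distance multiplied by $2(1-\alpha)/\lambda^*$, which diverges for a fixed mismatch as $\lambda^*\to0$. Condition (4) holds as soon as $\rho\le B\nu$.
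- *Coverage can be arranged.* Let $\mathcal X=\mathbb R^p$, and let $\rho$ have density at most $\beta$ on $[0,1]^p$. Suppose the law of $T(U_1)$ spreads half of its mass uniformly over $[-\frac\alpha{1-\alpha},\frac1{1-\alpha}]^p$, where $\alpha<1$. Then $B=2\beta(1+\alpha)^p$ works, whatever the other half is. Thus $B$ may depend on the input dimension, but it does not depend on the joint law of the rows.

## 5. Further Applications

**Permanents.** Let $A_{ij}$, $i,j\in[n]$, be positive definite, and put $p=n/m_n$. Take $d=1$, $H=0$ and $F_i(j)=p\log A_{ij}$ in (2). Since $n^{m_n}=n!$, we obtain
$$
\sum_{\pi}\operatorname{tr}\exp\Big(\sum_i\log A_{i\pi(i)}\Big)
\le\operatorname{tr}\exp\Big(\frac1p\sum_i\log\sum_jA_{ij}^p\Big).
$$
For scalars, this is the bound of Bristiel and Caputo on a permanent by the $\ell_p$ norms of its rows.

**Combinatorial sums.** Let the $A_{ij}$ be Hermitian with $\sum_{ij}A_{ij}=0$ and $\|A_{ij}\|\le M$. Put $V=n^{-1}\|\sum_{ij}A_{ij}^2\|$. Corollary 1(b) gives
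$$
\mathbb P\Big\{\lambda_{\max}\Big(\sum_iA_{i\pi(i)}\Big)\ge t\Big\}\le N\exp\Big(-\frac{m_n}{n}\cdot\frac{t^2}{2V+2Mt/3}\Big).
$$
This improves the exponent $t^2/(12V+4\sqrt2Mt)$ of Mackey et al. (2014, Corollary 10.3) for every $n$. As $n\to\infty$, the constants become those of the independent case.

**Removal of main effects.** On a homogeneous table, let $F_i=F$ with $\mathbb EF=0$, and put $G_j(a)=\mathbb E[F(Z_1)\mid\pi_j(1)=a]$. Each sum $\sum_iG_j(\pi_j(i))$ vanishes identically. Corollary 1(b) can therefore be applied to $F-\sum_jG_j$, with
$$
v=\Big\|\mathbb EF^2-\sum_j\mathbb EG_j^2\Big\|.
$$
Here $M$ must bound the residual and may grow with $d$. This is a finite-sample matrix form of Stein's variance reduction.

**Least squares.** Let $\varphi_1,\dots,\varphi_N$ be orthonormal on $[0,1]^d$ with $\sum_j\varphi_j^2\le M$. By Corollary 1(a), their empirical Gram matrix on a usual Latin hypercube has smallest eigenvalue above $1/2$, except with probability at most $Ne^{-0.15m_n/M}$. This is the stability bound of Cohen, Davenport and Leviatan (2013), with $m_n$ in place of $n$.

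## 6. Conclusions

In the Lieb–Tropp inequality, a Latin table with $n$ rows is worth exactly $\log n!/\log n$ independent rows, for every number of columns and every matrix size. This justifies the use of stratified synthetic inputs for least squares and kernel prediction, under the conditions of Sections 4 and 5.

Two questions remain. The first is whether a similar inequality holds after correlation control or nearest-neighbor pairing, where each output row depends on the whole table. The second is which other sharp entropy inequalities on finite sets keep their constants for matrix-valued functions.

## Appendix A. Proofs

For positive definite $A$ and $B$, let $\mathbb D(A\|B)=\operatorname{tr}A(\log A-\log B)$. We use four published facts.

- **(F1)** $\mathbb D$ is jointly convex (Lieb 1973, Lindblad 1974).
- **(F2)** The logarithm is operator concave, and $\operatorname{tr}\exp$ is increasing in the Loewner order.
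- **(F3)** If $S\succ0$, $\operatorname{tr}S=1$ and $Y$ is Hermitian, then $\operatorname{tr}SY-\operatorname{tr}S\log S\le\log\operatorname{tr}e^Y$ (the Gibbs variational principle).
- **(F4)** Write $X_+$ for the positive part of a Hermitian matrix. The formula of Frenkel (2023), in the parametrization of Hirche and Tomamichel (2024), is
$$
\mathbb D(A\|B)=\operatorname{tr}(A-B)+\int_1^\infty\Big(\frac{\operatorname{tr}(A-\gamma B)_+}{\gamma}+\frac{\operatorname{tr}(B-\gamma A)_+}{\gamma^2}\Big)d\gamma .
$$

### A.1. Operator representation and a sharp entropy inequality

Fix $S\succ0$. For an affine function $l(t)=at+b$, write $l[A]=aA+bS$. Call $l$ *positive* if $l>0$ on $(0,1)$. If $l$ is positive and $0\prec A\prec S$, then $l[A]=l(1)A+l(0)(S-A)\succ0$.

The first lemma is a direct consequence of (F4). Heinävaara (2025) gives a much more general representation of pairs of matrices by measures.

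**Lemma 1.** *Let $0\prec A\prec S$. There is a finite positive measure $\mu_A$ with compact support in $(0,1)$ such that, for all positive affine $k$ and $l$,*
$$
\operatorname{tr}k[A]=\int k\,d\mu_A,\qquad
\operatorname{tr}k[A]\big(\log l[A]-\log S\big)=\int k\log l\,d\mu_A .
$$

**Proof.** Let $0<t_0\le t_1<1$ be the extreme eigenvalues of $S^{-1/2}AS^{-1/2}$. The function $a\mapsto\operatorname{tr}(A-aS)_+$ is convex. It equals $\operatorname{tr}A-a\operatorname{tr}S$ for $a\le t_0$ and vanishes for $a\ge t_1$. Its second derivative is therefore a finite positive measure $\mu_A$ on $[t_0,t_1]$, and
$$
\operatorname{tr}(A-aS)_+=\int(t-a)_+\,d\mu_A(t)\qquad(a\in\mathbb R).
$$
Taking $a\le t_0$ shows that $\operatorname{tr}k[A]=\int k\,d\mu_A$ for every affine $k$. Scaling and the identity $X_+=X+(-X)_+$ then give $\operatorname{tr}(k[A])_+=\int k_+\,d\mu_A$ for every affine $k$.

Now let $k$ and $l$ be positive. Apply (F4) to $k[A]$ and $l[A]$, exchange the integrals, and apply (F4) to the scalars $k(t)$ and $l(t)$. This gives
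$$
\mathbb D(k[A]\,\|\,l[A])=\int k\log(k/l)\,d\mu_A.
$$
Subtracting this identity from its special case $l=1$ proves the lemma. ∎

For the rest of this subsection, let $A_1,\dots,A_n\succ0$ have sum $S$, and put
$$
q=n-1,\qquad\mu=\sum_y\mu_{A_y},\qquad\Lambda(x)=\frac{\log x}{x-1},\quad\Lambda(1)=1.
$$
The next lemma uses the fact that the $A_y$ sum to $S$.

**Lemma 2.** *For $\Psi(t)=\log(1-t)$ and for $\Psi(t)=t\Lambda(t)$,*
$$
\int(1-t)\,\Psi(t)\,d\mu(t)\le q\int t\,\Psi\Big(\frac{1-t}q\Big)d\mu(t). \tag{5}
$$

**Proof.** First let $\Psi=\log l$ with $l$ positive affine. By Lemma 1 and $S-A_x=\sum_{y\ne x}A_y$, the left side of (5) is
$$
\sum_x\operatorname{tr}(S-A_x)(\log l[A_x]-\log S)=\sum_y\operatorname{tr}A_y\sum_{x\ne y}(\log l[A_x]-\log S).
$$
The average of $l[A_x]$ over $x\ne y$ is $\tilde l[A_y]$, where $\tilde l(t)=l((1-t)/q)$ is positive affine. By operator concavity and $A_y\succ0$, the last display is at most
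$$
q\sum_y\operatorname{tr}A_y(\log\tilde l[A_y]-\log S)=q\int t\log\tilde l(t)\,d\mu(t).
$$
Thus (5) holds for every such $\log l$, including constants and $\log(1-t)$. Finally,
$$
t\Lambda(t)=1+\int_0^1\log(1-\theta+\theta t)\,d\theta,
$$
so integrating over $\theta$ gives (5) for $t\Lambda(t)$. ∎

The two cases of (5) will be combined through the following scalar inequality.

**Lemma 3.** *With $c_n$ as in (1), there is $b\in(0,1]$ such that*
$$
g(u):=b\,\Lambda(qu)+(1-b)\,\Lambda(1-u)-c_n\Lambda(u)\ge0\qquad(0<u<1).
$$

**Proof.** Put $u_0=1/n$. Then $qu_0=1-u_0$ and $c_n=\Lambda(1-u_0)/\Lambda(u_0)$. Hence $g(u_0)=0$ for every $b$.

*Choice of $b$.* Since $1/\Lambda(x)=\int_0^1x^\theta d\theta$, the function
$$
\kappa(x)=-\frac{x\Lambda'(x)}{\Lambda(x)}=\frac{\int_0^1\theta x^\theta d\theta}{\int_0^1x^\theta d\theta}
$$
takes values in $(0,1)$. It is increasing, because its derivative in $\log x$ is a variance. Define $b$ by
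$$
nb-1=\frac{c_n\Lambda'(u_0)}{\Lambda'(1-u_0)}=q\,\frac{\kappa(u_0)}{\kappa(1-u_0)}\in(0,q].
$$
Then $0<b\le1$, and $g'(u_0)=(nb-1)\Lambda'(1-u_0)-c_n\Lambda'(u_0)=0$. Also, $x\Lambda(x)$ is increasing because $\kappa<1$. Therefore
$$
c_nq=\frac{(1-u_0)\Lambda(1-u_0)}{u_0\Lambda(u_0)}\ge1\ge b. \tag{6}
$$

*An integral representation.* From $\Lambda(x)=\int_0^\infty\frac{da}{(1+a)(a+x)}$ we get
$$
g(u)=\int_0^\infty\Big(\frac b{1+qa}-\frac{c_n}{1+a}\Big)\frac{da}{a+u}
+(1-b)\int_0^\infty\frac{da}{(1+a)(a+1-u)}.
$$
Substitute $z=1/(a+u_0)$ in the first integral and $z=-1/(a+1-u_0)$ in the second. In both, the factor that involves $u$ becomes $|z|/(1+z(u-u_0))$. Thus
$$
g(u)=\int\frac{dw(z)}{1+z(u-u_0)}
$$
for a finite signed measure $w$ on $[-n/q,n]$ that has a density and does not depend on $u$.

The density is nonnegative for $z<0$. For $z>0$ it has the sign of $b(1+a)-c_n(1+qa)$. By (6), this expression is nonincreasing in $a$, and hence nondecreasing in $z$. So there is $z_1\in[0,n]$ with $w\le0$ on $(0,z_1)$ and $w\ge0$ elsewhere. The equations $g(u_0)=g'(u_0)=0$ say that $w$ integrates every affine function to zero.

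*The sign of $g$.* We finish with the cut argument of Karlin and Novikoff (1963). For $u\in(0,1)$, the function $\chi(z)=1/(1+z(u-u_0))$ is positive and convex on $[-n/q,n]$. Let $\chi_0$ be the affine function that agrees with it at $0$ and $z_1$, or its tangent at $0$ if $z_1=0$. Then $\chi-\chi_0$ is nonpositive on $(0,z_1)$ and nonnegative elsewhere. Hence $g(u)=\int(\chi-\chi_0)\,dw\ge0$. ∎

**Proposition 1.** *Inequality (1) holds for all $n\ge2$ and all positive definite $A_1,\dots,A_n$ with sum $S$.*

**Proof.** By Lemma 1, the right side of (1) minus the left side is
$$
\Delta=\int\big[c_nt\log t-(1-t)\log(1-t)\big]d\mu(t).
$$
Take $b$ from Lemma 3, and let $\Psi(t)=c_nt\Lambda(t)+(1-b)\log(1-t)$. Both coefficients are nonnegative, so $\Psi$ satisfies (5). We have $t\log t=-t(1-t)\Lambda(t)$ and $\log(1-t)=-t\Lambda(1-t)$. Writing $u=(1-t)/q$, we obtain
$$
\begin{aligned}
\Delta&=\int\big[b\,t(1-t)\Lambda(1-t)-(1-t)\Psi(t)\big]d\mu\\
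&\ge\int\big[b\,t(1-t)\Lambda(qu)-qt\,\Psi(u)\big]d\mu .
\end{aligned}
$$
Since $q\Psi(u)=(1-t)\big[c_n\Lambda(u)-(1-b)\Lambda(1-u)\big]$, the last integrand equals $t(1-t)g(u)$. This is nonnegative by Lemma 3. ∎

### A.2. Entropy decomposition on a Latin table

Let $R$ be a random positive definite matrix whose spectrum lies in a fixed compact subset of $(0,\infty)$. For random elements $X$ and $W$, put $R_W=\mathbb E[R\mid W]$ and
$$
\mathcal I(X\mid W)=\mathbb E\,\mathbb D(R_{X,W}\|R_W)
=\mathbb E\operatorname{tr}R_{X,W}\log R_{X,W}-\mathbb E\operatorname{tr}R_W\log R_W .
$$
Write $\mathcal I(X)$ when $W$ is constant. By (F1) and Jensen's inequality, $\mathcal I\ge0$. The second expression gives the chain rule
$$
\mathcal I(X,X'\mid W)=\mathcal I(X\mid W)+\mathcal I(X'\mid X,W).
$$
Moreover, $\mathcal I(X\mid W)$ is the average over $W$ of $\mathcal I(X)$ computed under the conditional law given $W$. Inequalities for $\mathcal I$ may therefore be applied conditionally.

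**Lemma 4.** *Suppose $W$ is a function of $W'$, and $X$ is independent of $W'$ given $W$. Then $\mathcal I(X\mid W')\ge\mathcal I(X\mid W)$.*

**Proof.** The tower property gives $\mathbb E[R_{X,W'}\mid X,W]=R_{X,W}$. Conditional independence gives $\mathbb E[R_{W'}\mid X,W]=R_W$. Apply (F1) and Jensen's inequality conditionally on $(X,W)$. ∎

**Lemma 5.** *If $X$ is uniform on $[n]$, then $\sum_y\mathcal I(\mathbf 1\{X=y\})\le(1+c_n)\,\mathcal I(X)$.*

**Proof.** Put $A_y=\mathbb E[R\,\mathbf 1\{X=y\}]$ and $S=\mathbb ER$. From the definition,
$$
\mathcal I(X)=\sum_y\mathbb D(A_y\|S)+(\log n)\operatorname{tr}S,
$$
$$
\sum_y\mathcal I(\mathbf 1\{X=y\})=\mathcal I(X)+\sum_y\mathbb D(S-A_y\|S)+(n-1)\Big(\log\frac n{n-1}\Big)\operatorname{tr}S .
$$
By Proposition 1 and the definition of $c_n$, the last two terms sum to at most $c_n\mathcal I(X)$. ∎

**Lemma 6.** *If $\pi$ is a uniform permutation of $[n]$, then $\mathcal I(\pi)\ge m_n\operatorname{avg}_i\mathcal I(\pi(i))$.*

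**Proof.** For $n=2$, each $\pi(i)$ determines $\pi$, and $m_2=1$. Let $n\ge3$ and argue by induction.

Put $\tau_y=\pi^{-1}(y)$ and $E_{iy}=\mathbf 1\{\pi(i)=y\}=\mathbf 1\{\tau_y=i\}$. Both $\sum_i\mathcal I(\pi(i))$ and $\sum_y\mathcal I(\tau_y)$ equal
$$
\Theta:=\frac1n\sum_{i,y}\mathbb D\big(\mathbb E[R\mid\pi(i)=y]\,\big\|\,\mathbb ER\big).
$$

Given $\tau_y$, one value of $\pi$ is fixed, and the others form a uniform bijection between two sets of size $n-1$. The chain rule and the induction hypothesis give
$$
\mathcal I(\pi)\ge\mathcal I(\tau_y)+\frac{m_{n-1}}{n-1}\sum_i\mathcal I(\pi(i)\mid\tau_y).
$$
Given $E_{iy}$, the value $\pi(i)$ is independent of $\tau_y$. Indeed, it equals $y$ if $\tau_y=i$, and it is uniform on $[n]\setminus\{y\}$ for every other value of $\tau_y$. By Lemma 4 and the chain rule,
$$
\mathcal I(\pi(i)\mid\tau_y)\ge\mathcal I(\pi(i)\mid E_{iy})=\mathcal I(\pi(i))-\mathcal I(E_{iy}).
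$$
Average over $y$ and apply Lemma 5 to each $\pi(i)$:
$$
\mathcal I(\pi)\ge\frac\Theta n+\frac{m_{n-1}}{n-1}\Big(1-\frac{1+c_n}n\Big)\Theta
=\frac\Theta n\Big[1+m_{n-1}\Big(1-\frac{c_n}{n-1}\Big)\Big].
$$
Since $1-c_n/(n-1)=\log(n-1)/\log n$, the bracket equals $m_n$. ∎

**Proposition 2.** *For every Latin table and $1\le k\le n-1$,*
$$
\mathcal I(Z)\ge m_{n,k}\operatorname*{avg}_{|J|=k}\mathcal I(Z_J).
$$

**Proof.** First let $k=1$. Write $\pi_{<j}=(\pi_1,\dots,\pi_{j-1})$ and $\boldsymbol\pi=(\pi_1,\dots,\pi_d)$. By the chain rule,
$$
\mathcal I(Z)=\sum_j\mathcal I(\pi_j\mid\pi_{<j})+\sum_i\mathcal I(\omega_i\mid\boldsymbol\pi,\omega_{<i}).
$$
Apply Lemma 6 conditionally on $\pi_{<j}$. Then use Lemma 4 to drop the conditioning on all rows other than $i$. This gives
$$
\mathcal I(Z)\ge\frac{m_n}n\sum_i\sum_j\mathcal I\big(\pi_j(i)\mid\pi_{<j}(i)\big)+\sum_i\mathcal I\big(\omega_i\mid\boldsymbol\pi(i)\big)
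\ge\frac{m_n}n\sum_i\mathcal I(Z_i).
$$
The last step uses $m_n\le n$ and the chain rule within each row.

For general $k$, put $\Delta_\ell=\operatorname{avg}_{|J|=n-\ell}\mathcal I(Z\mid Z_J)$, so that $\Delta_n=\mathcal I(Z)$. Given $Z_J$, the remaining $\ell$ rows form a Latin table once the unused strata in each column are relabeled. For $\ell\ge2$, the case $k=1$ and the chain rule give $\Delta_\ell\ge m_\ell(\Delta_\ell-\Delta_{\ell-1})$. Equivalently,
$$
\Delta_{\ell-1}\ge\frac{\log(\ell-1)!}{\log\ell!}\,\Delta_\ell .
$$
Iterating yields $\Delta_{n-k}\ge\frac{\log(n-k)!}{\log n!}\mathcal I(Z)$. Hence
$$
\operatorname*{avg}_{|J|=k}\mathcal I(Z_J)=\mathcal I(Z)-\Delta_{n-k}\le\frac{\mathcal I(Z)}{m_{n,k}}. \qquad∎
$$

### A.3. Proof of Theorem 1

*Sufficiency.* We use the duality between entropy inequalities and exponential inequalities (Carlen and Cordero-Erausquin 2009; Berta, Sutter and Walter 2023). Let $m\le m_{n,k}$. Denote the exponents on the left and right of (3) by $Y$ and $Y_0$. Put
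$$
\zeta=\mathbb E\operatorname{tr}e^Y,\qquad R=e^Y/\zeta,\qquad S=\mathbb ER,
$$
so that $\operatorname{tr}S=1$. Since $\log R=Y-(\log\zeta)I$,
$$
\log\zeta=\mathbb E\operatorname{tr}RY-\operatorname{tr}S\log S-\mathcal I(Z).
$$
By Proposition 2,
$$
\log\zeta\le\operatorname{tr}SH-\operatorname{tr}S\log S+m\operatorname*{avg}_{|J|=k}\big[\mathbb E\operatorname{tr}R_{Z_J}F_J-\mathcal I(Z_J)\big].
$$
Each bracket equals $\operatorname{tr}S\log S-\mathbb E\,\mathbb D(R_{Z_J}\|e^{F_J})$. By (F1), it is at most
$$
\operatorname{tr}S\log S-\mathbb D(S\|\mathbb Ee^{F_J})=\operatorname{tr}S\log\mathbb Ee^{F_J}.
$$
Therefore $\log\zeta\le\operatorname{tr}SY_0-\operatorname{tr}S\log S\le\log\operatorname{tr}e^{Y_0}$ by (F3).

*Necessity.* Take $H=0$ and $F_J=-t\,\mathbf 1\{\pi_1(i)\ne i\text{ for some }i\in J\}\,I$. As $t\to\infty$, the left side of (3) tends to $N/n!$, and the right side tends to $N\big((n-k)!/n!\big)^m$. Hence (3) forces $m\le m_{n,k}$. ∎

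For $d\ge2$, the condition $\pi_1(i)\ne\pi_2(i)$ gives the same limits. The constant is then optimal even if all the $F_J$ must be the same function.

### A.4. Proofs of the corollaries

**Proof of Corollary 1.** The calculations are those of Tropp (2012). We use $\log A\preceq A-I$ throughout.

(a) For real $\theta$, convexity of $e^{\theta x}$ on $[0,M]$ gives $\log\mathbb Ee^{\theta F_i}\preceq M^{-1}(e^{\theta M}-1)\mathbb EF_i$. By Theorem 1 and (F2),
$$
\mathbb E\operatorname{tr}e^{m_n\theta\bar F}\le N\exp\big(m_nM^{-1}(e^{\theta M}-1)\mu_\pm\big),
$$
where the sign is that of $\theta$. Apply Markov's inequality with $\theta M=\log(1\pm t)$.

(b) We may assume $v>0$. For $0<\theta<3/M$ and $x\le M$, we have $e^{\theta x}\le1+\theta x+ax^2$ with $a=\theta^2/(2-2\theta M/3)$. The linear terms average to zero, so Theorem 1 gives $\mathbb E\operatorname{tr}e^{m_n\theta\bar F}\le Ne^{m_nav}$. Apply Markov's inequality with $\theta=t/(v+Mt/3)$. ∎

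**Proof of Corollary 2.** Put $a=1-1/e$ and $Y=m_n(a\Sigma-\widehat\Sigma)$. Let $\xi=\sup_{\|u\|\le1}\langle u,Yu\rangle\ge0$. Since $a\ge1/2$ and $m_n\ge n/2$, the operator inequality holds.

To bound $\mathbb Ee^\xi$, first suppose the space has finite dimension $N$. From $e^{-x}\le1-ax$ on $[0,1]$, we get $\log\mathbb Ee^{-\phi_i\otimes\phi_i}\preceq-a\,\mathbb E\phi_i\otimes\phi_i$. Theorem 1 with $H=m_na\Sigma$ then gives $\mathbb E\operatorname{tr}e^Y\le N$.

Following Hsu, Kakade and Zhang (2012), we remove $N$ with the nonnegative function $e^x-x-1$:
$$
\mathbb E(e^\xi-\xi-1)\le\mathbb E\operatorname{tr}(e^Y-Y-I)\le-\operatorname{tr}\mathbb EY=\frac{m_n}e\operatorname{tr}\Sigma\le\frac ne .
$$
As $\xi\le e^{\xi-1}$, it follows that $\mathbb Ee^\xi\le(n+e)/(e-1)\le n+1$.

In infinite dimensions, project the $\phi_i$ onto the first $N$ vectors of an orthonormal basis. The corresponding variables $\xi_N$ increase to $\xi$, and monotone convergence completes the proof. ∎

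### A.5. Proof of Theorem 2

Write $L=L_\rho$ and $\widehat L=\operatorname{avg}_iK_{x_i}\otimes K_{x_i}$. Let $\mathbb E_\epsilon$ denote expectation over the noise. We have $\operatorname{tr}L\le1$, $n\lambda\ge1$, $\|u\|_\rho^2=\langle u,Lu\rangle_K$, and
$$
f_{D,\lambda}-f^\star=-\lambda(\widehat L+\lambda)^{-1}f^\star+(\widehat L+\lambda)^{-1}\operatorname*{avg}_i\epsilon_iK_{x_i}. \tag{7}
$$

**(a)** By (7) and $(\widehat L+\lambda)^{-2}\widehat L\preceq(\widehat L+\lambda)^{-1}$,
$$
\mathbb E_\epsilon\|f_{D,\lambda}-f^\star\|_\rho^2\le\lambda^2\|(\widehat L+\lambda)^{-1}f^\star\|_\rho^2+\frac{\sigma^2}n\operatorname{tr}L(\widehat L+\lambda)^{-1}. \tag{8}
$$
The right side is always at most $\|h\|_K^2+\sigma^2$.

Let $\mathcal G$ be the event $L+\lambda\preceq2(\widehat L+\lambda)$. By Corollary 2, $\mathbb P(\mathcal G^c)\le(n+1)e^{-n\lambda/4}$. Since $2r+s>1$, the product $n\lambda$ is a positive power of $n$, so $\mathbb P(\mathcal G^c)\le C/n$.

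On $\mathcal G$ we have $(\widehat L+\lambda)^{-1}\preceq2(L+\lambda)^{-1}$. The second term of (8) is then at most $2\sigma^2\mathcal N(\lambda)/n$. The first is at most
$$
2\lambda^2\langle f^\star,(\widehat L+\lambda)^{-1}f^\star\rangle_K
\le4\lambda^2\langle h,L^{2r-1}(L+\lambda)^{-1}h\rangle_K\le4\lambda^{2r}\|h\|_K^2 .
$$
The expected error is thus at most $C(\lambda^{2r}+\lambda^{-s}/n+1/n)$, which proves (a).

**(b)** Independent inputs are the special case $\omega_i=x_i$ of (a). It therefore suffices to bound the difference
$$
u=f_{D,\lambda}-f_{D^*,\lambda^*}=\lambda^*(\widehat L_*+\lambda^*)^{-1}f_{D,\lambda},
\qquad\widehat L_*=\operatorname*{avg}_iK_{x_{i,\alpha}}\otimes K_{x_{i,\alpha}}.
$$
By the spectral theorem, $\|u\|_K\le\|f_{D,\lambda}\|_K$ and $\langle u,\widehat L_*u\rangle_K\le\lambda^*\|f_{D,\lambda}\|_K^2/4$.

Condition on $x_1,\dots,x_n$, which fixes $T$, and apply Corollary 2 to $\phi_i=K_{x_{i,\alpha}}$. This gives a variable $\xi$, independent of the noise, with $\mathbb Ee^\xi\le n+1$ and
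$$
\|u\|_\nu^2\le2\langle u,\widehat L_*u\rangle_K+\frac{4\xi}n\|u\|_K^2.
$$
Combining this with (4), we get
$$
\|u\|_\rho^2\le B\Big(\frac{\lambda^*}2+\frac{4\xi+1}n\Big)\|f_{D,\lambda}\|_K^2 . \tag{9}
$$

Put $\widehat{\mathcal N}=\operatorname{tr}\widehat L(\widehat L+\lambda)^{-1}$, which is at most $n$. By (7),
$$
\mathbb E_\epsilon\|f_{D,\lambda}\|_K^2\le Q:=\|h\|_K^2+\frac{\sigma^2\widehat{\mathcal N}}{n\lambda}\le Cn .
$$
On $\mathcal G$ we have $\widehat{\mathcal N}\le2\operatorname{tr}\widehat L(L+\lambda)^{-1}$, so $\mathbb E\widehat{\mathcal N}\le2\mathcal N(\lambda)+C$. Since $r\ge1/2$, we also have $\mathcal N(\lambda)/(n\lambda)\le C_0$. Hence $\mathbb EQ\le C$.

Let $t=2\log(n+1)$. Then $\mathbb E(\xi-t)_+\le(n+1)e^{-t}\le1/n$, and therefore
$$
\mathbb E[\xi Q]\le t\,\mathbb EQ+Cn\,\mathbb E(\xi-t)_+\le C\log n .
$$
Taking expectations in (9) gives $\mathbb E\|u\|_\rho^2\le CB(\lambda^*+n^{-1}\log n)$. Together with (a), this proves (b). ∎
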